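# Obstacle-free random grids of size $\varepsilon^{-O(\log(d+\log(1/\varepsilon)))}$ for the optimal stopping of $d$-dimensional Lipschitz diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A grid for optimal stopping is *obstacle free* if it is built from the dynamics alone, before the reward is known. The known size bounds for quantization trees at accuracy $\varepsilon$ are powers of $1/\varepsilon$ whose exponent is linear in the dimension $d$. We show that every $\mathbb R^d$-valued diffusion with normalized Lipschitz coefficients admits a *random* obstacle-free grid of mean size at most $\varepsilon^{-C\log(d+\log(1/\varepsilon))}$. For each normalized Lipschitz obstacle, its values on the grid determine the optimal stopping value with mean error $\varepsilon$. When $\varepsilon$ is small and $\log^2(1/\varepsilon)\le d\le1/\varepsilon$, some degenerate diffusion of this class requires $\varepsilon^{-c\log d}$ points. In that range the worst-case exponent therefore has exact order $\log d$. The upper bound follows from a theorem on arbitrary finite Markov chains with bounded obstacles, proved by means of coalescing paths and an entropy estimate. The size counts evaluations of the obstacle; the off-line construction of the grid is not shown to be efficient.

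*Key words:* Snell envelope, quantization tree, random grid, coupling, entropy, curse of dimensionality, American option.

*AMS classification:* Primary 60G40, 65C05; Secondary 65Y20, 91G60.

## Introduction

Numerical methods for optimal stopping differ in the moment at which they look at the reward. A regression method has to be run again for each new reward. The quantization tree of Bally and Pagès [2] is computed once from the model, stored, and then used for any contract. They call this property *obstacle free* and put it forward as an advantage in high dimension. Yet their bound for Lipschitz obstacles and uniformly elliptic diffusions requires $\varepsilon^{-(3d+2)}$ points for an error $\varepsilon$. The aim of this paper is to find how much of this dependence on $d$ is really the price of being obstacle free.

Consider, on $[0,1]$, the diffusion $dX_t=b(X_t)dt+\sigma(X_t)dW_t$ with $X_0=0\in\mathbb R^d$, and the value
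$$V(h):=\sup_\tau\mathbb E\,h(\tau,X_\tau),$$
where $\tau$ runs over the $[0,1]$-valued stopping times of the Brownian filtration. We use Euclidean and Hilbert–Schmidt norms and normalize the usual Lipschitz assumptions as follows:

$(H_{b,\sigma})$ $\quad b$ and $\sigma$ are $1$-Lipschitz, $|b(0)|\le1$ and $\|\sigma(0)\|\le1$;

$(H_h)$ $\quad|h(0,0)|\le1$ and $|h(t,x)-h(t',x')|\le|t-t'|+|x-x'|$.

An **obstacle-free method** consists of a random element $\omega$, a finite grid $\Gamma(\omega)$ of time-space points, and an estimate $\widehat V$ which is a function of $\omega$ and of the restriction of $h$ to $\Gamma(\omega)$. The law of $\omega$ may depend on the model, but not on $h$. The *size* of the method is $\mathbb E|\Gamma|$ and its *error* is $\sup_h\mathbb E|\widehat V-V(h)|$. The same definitions apply to a Markov chain, with obstacles taking values in $[0,1]$.

Put $\ell:=\log(1/\varepsilon)$, where $\varepsilon\le1/2$. We answer three questions.

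A. *How much of a finite tree has to be inspected?* For any Markov chain with horizon $n$ and at most $e^B$ states per date ($B\ge1$), size $n(B+\log n+\ell)^{C\ell}$ suffices (Theorem 1). At fixed accuracy, a layer of $N$ points is thus replaced on average by a number of points polynomial in $\log N$ and $\log n$.

B. *What follows for diffusions?* Under $(H_{b,\sigma})$ and $(H_h)$, size $\varepsilon^{-C\log(d+\ell)}$ suffices (Theorem 3(a)). No ellipticity or further smoothness is needed.

C. *Can one do better?* Not in the worst case, for small $\varepsilon$ and in the following ranges. If $B\ge\ell^2$, some chain with $n\le B$ needs $B^{c\ell}$ points (Theorem 2). If $\ell^2\le d\le1/\varepsilon$, some diffusion needs $\varepsilon^{-c\log d}$ points (Theorem 3(b)).

Let us compare this with earlier work. Refinements of the quantization method [3, 14] improve the exponent, but it remains linear in $d$. Random trees [5] avoid the dimension at a cost exponential in the number of dates. Random meshes [6, 16] rely on bounds for transition densities, and the continuous-time complexity bound of [4] again has an exponent linear in $d$. The closest result is that of Chen and Goldberg [8]. For obstacles in $[0,1]$ they use $e^{O(\varepsilon^{-2})}n^{O(1/\varepsilon)}$ nested simulations in any dimension, and these can be drawn before the obstacle is known. We know of no published obstacle-free bound with an exponent logarithmic in $d$.

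Several known ideas enter the proof. The iteration of Section 1 starts from the improvement of supersolutions of Chen and Glasserman [7], which rests on the duality of [11, 15]. Its analysis uses a random threshold, in the spirit of prophet inequalities [12]. Paths are coupled by exponential races (see [1, 13]), dates are organized as in a Fenwick tree [10], and samples are allocated as in multilevel Picard schemes [9].

Two further ingredients produce the logarithm. First, paths launched from all the dates of a trajectory can be made to coalesce, so that each level of nesting multiplies the number of points by a factor governed by the *entropy* of the state. Second, coalescence correlates the statistical errors, so we need an iteration that tolerates arbitrary errors which are small in the supremum norm. It is obtained by concentrating the drift of each supersolution on a sparse set.

The paper is organized as follows. Section 1 presents the iteration and Section 2 the coalescing paths. They are combined in Section 3. Section 4 contains the lower bound for chains, and Section 5 deals with diffusions.

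NOTATIONS: • The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

• $(x)_+:=\max(x,0)$, and $d_{TV}(p,p'):=\frac12\sum_y|p(y)-p'(y)|$.

## 1 A stable approximation of the Snell envelope of a Markov chain

In Sections 1–3, $(X_k)_{0\le k\le n}$ is a Markov chain, not necessarily homogeneous, with deterministic $X_0$ and at most $e^B$ states per date, $B\ge1$. Its transition from date $k$ to date $m$ is $P_{k,m}$, and $\mathbb E_k$ denotes expectation given $X_0,\dots,X_k$. Let $Z_k:=h_k(X_k)\in[0,1]$. The Snell envelope $U$ is the smallest supermartingale dominating $Z$, and $V(h)=U_0$.

By adding dates at which the chain is frozen and the obstacle is zero, we may assume that $n=2^J$ with $J\ge1$.

### 1.1 Dyadic dates and nodes

For $1\le k\le n$, let $2^{v(k)}$ be the largest power of $2$ dividing $k$, and set $k^\pm:=k\pm2^{v(k)}$. Set also $0^+:=n$.

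The *roundings* of $k$ are $k,k^-,k^{--},\dots,0$. There are at most $J+1$ of them. The *checkpoints* of $k<n$ are $k^+,k^{++},\dots,n$. There are at most $J$ of them. Binary expansions show that
$$\text{the checkpoints of } k\ge 1 \text{ are the } m\le n \text{ with } m^-<k<m,\text{ and then } m^- \text{ is a rounding of } k.\tag{1}$$

If $k<t$ and $m$ is the smallest rounding of $t$ exceeding $k$, then $m^-\le k<m$. By (1), every rounding of $t$ which is at most $k$ is therefore a rounding of $k$.

The *node* at date $k$ is
$$\xi_k:=\big(k;\ (X_j)_{j\text{ rounding of }k}\big).$$
By the last observation, $\xi_t$ is a function of $\xi_k$ and $X_{k+1},\dots,X_t$. So $(\xi_k)$ is a Markov chain. We only consider nodes of positive probability; there are at most $(n+1)e^{B(J+1)}$ of them. For a function $f$ of the node we write $f_k:=f(\xi_k)$.

### 1.2 The iteration

Fix an integer $R\ge1$ and put
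$$G_r:=(3/4)^r,\qquad\Lambda:=32RJ^2,\qquad\gamma_r:=\frac{G_r}{72\Lambda},\qquad\delta_r:=\frac{G_r}{16J}.$$
We build increasing sets $\mathcal A^r$ of *active* nodes and functionals $F^r_k$ of $(\xi_k,\dots,\xi_n)$. The set $\mathcal A^0$ consists of the nodes of date $n$. We write
$$T_r(k):=\min\{j\ge k:\ \xi_j\in\mathcal A^r\}.$$

Once $F^0,\dots,F^{r-1}$ are known, define the following functions of the node:
$$S^r_k:=1-\sum_{q<r}\mathbb E_kF^q_k,\qquad a^r_k:=S^r_k-\mathbb E_kS^r_{k+1}=\sum_{q<r}\mathbb E_k(F^q_{k+1}-F^q_k)\quad(k<n).\tag{2}$$
For $r<R$, level $r$ then has three phases. A hat denotes an approximation, which for now is an arbitrary function of the node.

1. Set $g^r:=(\widehat S^r-Z-\gamma_r/2)_+$ and $\alpha^r:=(\widehat a^r-\gamma_r/2)_+$. Along a path, define
$$D^r_n:=\min(G_r,g^r_n),\qquad D^r_k:=\min(G_r,\ g^r_k,\ \alpha^r_k+D^r_{k+1}).$$

2. For $k<n$, set
$$\varphi^r_k:=\mathbb E_k\big(D^r_{k^+\wedge T_r(k)}-D^r_k\big),\qquad\mathcal A^{r+1}:=\mathcal A^r\cup\{\widehat\varphi^r\ge3\delta_r/2\}.\tag{3}$$

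3. Set $F^r_k:=D^r_{T_{r+1}(k)}-G_r/8$.

Whatever the approximations are, $0\le D^r\le G_r$. Hence every functional of index $q$ whose expectation appears in (2) or (3) is bounded in absolute value by $G_q$.

### 1.3 Convergence and rate

**Proposition 1** *Assume that, for every $r<R$ and at every node,*
$$|\widehat S^r-S^r|\le\gamma_r/2,\qquad|\widehat a^r-a^r|\le\gamma_r/2,\qquad|\widehat\varphi^r-\varphi^r|\le\delta_r/2.\tag{4}$$
*Then, for every $r\le R$:*

(a) $U\le S^r\le U+G_r$;

(b) $a^r\ge0$, *and $a^r=0$ outside $\mathcal A^r$;*

(c) *for every $k$ and every stopping time $\tau$ with values in $\{k,\dots,n\}$,*
$$\mathbb E_k\,\#\{k\le j<\tau:\ \xi_j\in\mathcal A^r\}\le32rJ^2\Big(2+\frac{U_k-\mathbb E_kU_\tau}{G_r}\Big).$$

**Proof:** The case $r=0$ is clear, since $S^0=1$. Assume the result at level $r<R$. We drop the index $r$, and write $\mathcal A'$ and $T'$ for $\mathcal A^{r+1}$ and $T_{r+1}$. By (4), (a) and (b),
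$$(S-Z-\gamma)_+\le g\le S-Z,\qquad(a-\gamma\mathbf 1_{\mathcal A})_+\le\alpha\le a.\tag{5}$$
Put $w_k:=\mathbb E_kD_k\in[0,G]$ and $S':=S-w$. Since $D_k\le g_k$, we have $S'\ge Z$. Since $D_k-D_{k+1}\le\alpha_k\le a_k$, the drift $a'_k:=S'_k-\mathbb E_kS'_{k+1}$ is nonnegative. So $S'$ is a supermartingale and $S'\ge U$.

*Step 1: $S'\le U+5G/8$.* Fix $k$ and $y\in(0,G)$. With $A_j:=\alpha_k+\dots+\alpha_{j-1}$, one has
$$D_k=\min\Big(G,\ \min_{j\ge k}(g_j+A_j)\Big).$$
Let $\tau$ be the first $j\ge k$ such that $g_j+A_j\le y$, or $j=n$, or $A_{j+1}>y$. This is a stopping time and $A_\tau\le y$. Since $A$ is nondecreasing and $g\ge0$, we have $g_\tau+A_\tau\le y$ on $\{D_k\le y\}$.

Let $\nu$ be the left-hand side of (c) for this $\tau$. By (5),
$$S_k-\mathbb E_kS_\tau\le\mathbb E_kA_\tau+\gamma\nu.$$
By (a), it follows that $U_k-\mathbb E_kU_\tau\le2G+\gamma\nu$. Then (c) gives $\nu\le\Lambda(4+\gamma\nu/G)$, whence $\nu\le8\Lambda$.

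The quantity $S_\tau-U_\tau+A_\tau$ is at most $y+\gamma$ on $\{D_k\le y\}$, because $U\ge Z$. It is always at most $y+G$. Using $U_k\ge\mathbb E_kU_\tau$, we get
$$S_k-U_k\le\mathbb E_k(S_\tau-U_\tau+A_\tau)+\gamma\nu\le y+G\,\mathbb P_k(D_k>y)+9\gamma\Lambda.$$
Averaging over $y\in(0,G)$ yields $S_k-U_k\le G/2+w_k+G/8$, as claimed.

*Step 2: proof of (a) and (b).* By (b), $S$ is a martingale between $k$ and $T(k)$. Since $T'(k)\le T(k)$, this gives
$$\varphi_k=\mathbb E_k\sum_{k\le j<k^+\wedge T(k)}a'_j\ \ge0,\qquad S^{r+1}_k=\mathbb E_kS'_{T'(k)}+G/8.\tag{6}$$
The second identity shows that $S^{r+1}$ is a supermartingale. Its drift vanishes outside $\mathcal A'$, where $T'(k)=T'(k+1)$. This proves (b).

Let $m_0:=k$, and let $m_1<\dots<m_p=n$ be the checkpoints of $k$. On $\{T'(k)>m_i\}$ we have $T'(k)=T'(m_i)\le T(m_i)$. On this event $\xi_{m_i}\notin\mathcal A'$, so that $\varphi_{m_i}\le2\delta$ by (4). Splitting the drift at the checkpoints, we obtain
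$$0\le S'_k-\mathbb E_kS'_{T'(k)}\le\sum_{i<p}\mathbb E_k\big(\mathbf 1_{\{T'(k)>m_i\}}\varphi_{m_i}\big)\le2J\delta=G/8.$$
Hence $S'\le S^{r+1}\le S'+G/8$, and (a) follows from Step 1.

*Step 3: proof of (c).* By (4), $\varphi\ge\delta$ on $\mathcal A'\setminus\mathcal A$. The intervals $[j,j^+)$ of a given length are disjoint, and there are $J+1\le2J$ possible lengths. Moreover $T(j)\le T(\tau)$ when $j<\tau$. So (6) gives
$$\delta\,\mathbb E_k\#\{k\le j<\tau:\ \xi_j\in\mathcal A'\setminus\mathcal A\}\le\mathbb E_k\sum_{k\le j<\tau}\varphi_j\le2J\big(S'_k-\mathbb E_kS'_{T(\tau)}\big).$$
Now $S'_k-\mathbb E_kS'_\tau\le U_k-\mathbb E_kU_\tau+G$, and
$$\mathbb E_k(S'_\tau-S'_{T(\tau)})=\mathbb E_k(w_{T(\tau)}-w_\tau)\le G.$$
The new active nodes therefore contribute at most $32J^2\big(2+(U_k-\mathbb E_kU_\tau)/G\big)$. Adding the bound for $\mathcal A$ and using $G_{r+1}\le G$ proves (c). $\diamond$

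**Remark:** The errors in (4) are added only over active dates. This is why the relative accuracy $\gamma_r/G_r$ involves $\log n$ and not $n$.

## 2 Coalescing paths

Nothing in this section depends on the obstacle.

### 2.1 Flows

A *flow* $\omega$ is the following family of independent random objects:

– a standard exponential variable $e_{m,y}$ for every date $m\ge1$ and every state $y$;

– a bridge of the chain from $(m,y)$ to $(m^+,z)$, for every $m<n$ and all $y,z$ with $P_{m,m^+}(y,z)>0$.

A flow assigns a path $(Y_k,\dots,Y_n)$ to every starting point $(k,x)$. Set $Y_k:=x$. If $k<n$, choose the values at the checkpoints $m$ of $k$ in decreasing order of $m$:
$$Y_n:=\operatorname*{argmin}_y\frac{e_{n,y}}{P_{k,n}(x,y)},\qquad Y_m:=\operatorname*{argmin}_y\frac{e_{m,y}}{P_{k,m}(x,y)\,P_{m,m^+}(y,Y_{m^+})}.$$
Then fill in $[k,k^+]$ and the intervals $[m,m^+]$ with the bridges of $\omega$. When the path is launched from a node $\xi_k$, it determines nodes at all later dates.

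**Lemma 1** (a) *The path from $(k,x)$ has the law of the chain started at $(k,x)$.*

(b) *Let $m$ be a checkpoint of both $k$ and $k'$, and let $\Delta:=d_{TV}\big(P_{k,m}(x,\cdot),P_{k',m}(x',\cdot)\big)$. The paths from $(k,x)$ and $(k',x')$ coincide on $[m,n]$ with probability at least $1-4J\Delta$.*

**Proof:** (a) For a probability vector $p$, the minimizer of $e_y/p(y)$ has law $p$. So the checkpoint values are drawn from their successive backward conditional laws. Given these values, the chain consists of independent bridges.

(b) Take two probability vectors $p,p'$ and a state $y$ with $p(y)p'(y)>0$. Both minimizers equal $y$ with probability
$$\Big(\sum_z\max\Big(\frac{p(z)}{p(y)},\frac{p'(z)}{p'(y)}\Big)\Big)^{-1}\ge\frac{\min(p(y),p'(y))}{1+d_{TV}(p,p')}.$$
Summing over $y$, we see that they differ with probability at most $2d_{TV}(p,p')$. In particular $\mathbb P(Y_n\ne Y'_n)\le2\Delta$.

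The two paths have the same checkpoints from $m$ on. Let $u\in[m,n)$ be one of them, and let $\mu,\mu'$ be the two laws of $(Y_u,Y_{u^+})$. By the Markov property, $d_{TV}(\mu,\mu')\le\Delta$. Write $\mu(z),\mu'(z)$ for their second marginals. If $\mu(z)\ge\mu'(z)>0$, then
$$\mu(z)\big(\mu(y|z)-\mu'(y|z)\big)_+\le|\mu(y,z)-\mu'(y,z)|,$$
and the opposite case is symmetric. The variables $e_{u,\cdot}$ are independent of those at later dates. Therefore
$$\mathbb P(Y_{u^+}=Y'_{u^+},\ Y_u\ne Y'_u)\le2\sum_z\min(\mu(z),\mu'(z))\,d_{TV}\big(\mu(\cdot|z),\mu'(\cdot|z)\big)\le4\Delta.$$
There are at most $J$ checkpoints. If the paths agree at all those in $[m,n]$, they use the same bridges. $\diamond$

### 2.2 Anchors

Fix a *tolerance* $\theta\in(0,1]$ and put $\eta:=\theta/(4J^3)$. A date $j$ with $m^-<j<m$ is *marked for $m$* if
$$j^-=m^-\qquad\text{or}\qquad d_{TV}\big(P_{j,m}(X_j,\cdot),\,P_{j^-,m}(X_{j^-},\cdot)\big)>\eta.\tag{7}$$
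This is a property of the node $\xi_j$.

If $m^-<k<m$, the *anchor* of $\xi_k$ for $m$ is the first marked date in the sequence $k,k^-,k^{--},\dots$ By (1), it exists and has $m$ as a checkpoint.

A flow is *$\theta$-good* at $\xi_k$ if, for every $m$ with $m^-<k<m$, the paths from $(k,X_k)$ and from $(j,X_j)$ coincide on $[m,n]$, where $j$ is the anchor for $m$.

The anchor is reached in at most $J$ unmarked steps. So the two laws at date $m$ are at distance at most $J\eta$. Lemma 1 and a union bound over $m$ give, at every node,
$$\mathbb P(\omega\text{ is not }\theta\text{-good})\le4J^3\eta=\theta.\tag{8}$$

### 2.3 How many nodes are reached?

Let $\omega_1,\dots,\omega_p$ be independent flows with tolerances $\theta_1,\dots,\theta_p$. Set $\mathcal R_0:=\{\xi_0\}$. To obtain $\mathcal R_i$, launch $\omega_i$ from every node of $\mathcal R_{i-1}$ at which it is $\theta_i$-good, and add to $\mathcal R_{i-1}$ all the nodes of these paths.

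With independent paths, each generation could multiply the number of nodes by a factor of order $n$. Here the horizon is paid for only once.

**Proposition 2**
$$\mathbb E|\mathcal R_p|\le(n+1)\prod_{i=1}^p\frac{CBJ^8(J+p)}{\theta_i^2}.$$

**Proof:** Say that $j<t$ is *$\theta$-admissible for $t$* if $j$ is a rounding of $t$, or if $j$ is marked, with tolerance $\theta$, for some nonzero rounding of $t$. Given $t$, this is a property of $\xi_j$. Along a trajectory of $X$, set
$$N(\theta):=\max_t\#\{j<t:\ j\text{ is }\theta\text{-admissible for }t\}.$$

*Step 1: admissible launches suffice.* A node $\xi_t$ determines $\xi_j$ for every rounding $j$ of $t$. Each $\mathcal R_i$ is closed under this operation, by induction on $i$. Indeed, if $\xi_t$ lies on a path launched at date $k$, a rounding of $t$ is either at least $k$ or a rounding of $k$.

Let $\xi_t\in\mathcal R_i\setminus\mathcal R_{i-1}$ come from a good launch at $\xi_k\in\mathcal R_{i-1}$. Let $m$ be the smallest rounding of $t$ exceeding $k$.

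If $k=m^-$, then $k$ is admissible for $t$. Otherwise $m^-<k<m$; let $j$ be the anchor of $\xi_k$ for $m$. Then $\xi_j\in\mathcal R_{i-1}$ and $j$ is admissible for $t$. The paths from $\xi_j$ and $\xi_k$ coincide on $[m,n]$, and the roundings of $t$ below $m$ are roundings of $j$. So the path from $\xi_j$ passes through the same node $\xi_t$.

By induction, every node of $\mathcal R_p$ is obtained from indices $i_1<\dots<i_s$ and dates $0=j_1<\dots<j_{s+1}$ as follows. One follows $\omega_{i_u}$ from date $j_u$ to date $j_{u+1}$, and each $j_u$ is $\theta_{i_u}$-admissible for $j_{u+1}$ along the resulting path.

*Step 2: reduction to one trajectory.* Fix the indices and the dates, and impose no goodness condition. By Lemma 1(a) and the independence of the flows, the concatenated path has the law of $X$. The probability that all the admissibility conditions hold can therefore be computed on $X$.

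We sum these probabilities over all choices, counting the dates backwards from $j_{s+1}$. With Hölder's inequality, this gives
$$\mathbb E|\mathcal R_p|\le(n+1)\,\mathbb E\prod_{i=1}^p\big(1+N(\theta_i)\big)\le(n+1)\prod_{i=1}^p\|1+N(\theta_i)\|_p.\tag{9}$$

*Step 3: the entropy estimate.* Fix $m$ and put $\pi_j:=P_{j,m}(X_j,\cdot)$. This is a martingale with values in the probability vectors. Its Shannon entropy $H(\pi_j)$ is a supermartingale with values in $[0,B]$. By Pinsker's inequality,
$$2\,\mathbb E_{j^-}\,d_{TV}(\pi_j,\pi_{j^-})^2\le\mathbb E_{j^-}\mathrm{KL}(\pi_j\|\pi_{j^-})=H(\pi_{j^-})-\mathbb E_{j^-}H(\pi_j).$$

For $0\le l<J$, let $M_{m,l}$ count the dates $j\in(m^-,m)$ with $v(j)=l$ which satisfy the second condition in (7). The intervals $[j^-,j]$ with $v(j)=l$ are disjoint. Hence $\mathbb EM_{m,l}\le B/(2\eta^2)$. The same bound holds for the conditional expectation of the remaining count, just after any counted date.

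Put $\lambda:=\lceil B/\eta^2\rceil$. Markov's inequality, applied after each group of $\lambda$ counted dates, gives $\mathbb P(M_{m,l}\ge i\lambda)\le2^{-i}$ for all integers $i\geq 1$. There are at most $nJ\le4^J$ pairs $(m,l)$. So $M:=\max_{m,l}M_{m,l}$ satisfies
$$\mathbb P(M\ge i\lambda)\le2^{2J-i},\qquad\text{hence}\qquad\|M\|_p\le C\lambda(J+p).$$

For each $m$, at most $J$ dates satisfy the first condition in (7). Thus $N(\theta)\le J+1+J(J+JM)$, and
$$\|1+N(\theta)\|_p\le CBJ^8(J+p)\theta^{-2}.$$
Inserting this in (9) completes the proof. $\diamond$

## 3 The random grid: statistical error and size

**Theorem 1** *Let $(X_k)_{0\le k\le n}$, $n\ge1$, be a Markov chain with deterministic $X_0$ and at most $e^B$ states per date, $B\ge1$. For every $\varepsilon\in(0,1/2]$, there is an obstacle-free method with error at most $\varepsilon$ on $[0,1]$-valued obstacles, and with size*
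$$\mathbb E|\Gamma|\le n\,\big(B+\log n+\log(1/\varepsilon)\big)^{C\log(1/\varepsilon)}.\tag{10}$$

**Proof:** *Step 1: the estimators.* Take $R:=\lceil\log_{4/3}(4/\varepsilon)\rceil$ and $\theta_*:=(288\Lambda R)^{-1}$. To each pair $0\le q\le r\le R$ with $q<R$, attach the tolerance
$$\theta_{r,q}:=\theta_*(3/4)^{r-q}=\frac{\gamma_r}{4RG_q}$$
and a *batch* of $\lceil L\theta_{r,q}^{-2}\rceil$ flows, where $L:=C(BJ+R)$. All the flows are independent.

The batch $(r,q)$ estimates an expectation $\mathbb E_k\Psi$ at a node as follows. Each flow which is $\theta_{r,q}$-good at that node contributes the value of $\Psi$ on its path. The other flows contribute $0$. The estimate is the average over the whole batch.

For $q<r$, batch $(r,q)$ is used for the terms of index $q$ in (2). Summing over $q$ defines $\widehat S^r$ and $\widehat a^r$. Batch $(r,r)$ is used in (3) and defines $\widehat\varphi^r$. The output $\widehat V$ is the projection of $\widehat S^R_0$ onto $[0,1]$.

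*Step 2: the error.* The functionals submitted to batch $(r,q)$ are bounded by $G_q$, and depend only on batches used before it. Condition on those batches. By (8), the bias is at most $\theta_{r,q}G_q$. By Hoeffding's inequality, the fluctuation exceeds $\theta_{r,q}G_q$ with probability at most $2e^{-L/2}$.

There are at most $2(R+1)^2$ estimates per node, and at most $(n+1)e^{B(J+1)}$ nodes. Choose the constant in $L$ large enough. Then, with probability at least $1-\varepsilon/2$, every estimate has error at most $2\theta_{r,q}G_q$ at every node.

On this event (4) holds, because $2\theta_{r,q}G_q=\gamma_r/(2R)$ and $\gamma_r\le\delta_r$. Proposition 1 then gives
$$|\widehat V-U_0|\le G_R+\gamma_R/2\le\varepsilon/2.$$
Outside this event the error is at most $1$. So $\mathbb E|\widehat V-U_0|\le\varepsilon$.

*Step 3: the nodes which are needed.* The estimators have been defined at all nodes, but only $\widehat S^R_0$ is wanted. Let us unfold its definition.

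– To evaluate $g^r$ and $\alpha^r$ at a node, we need the obstacle there. For each $q<r$, we also need $g^q$, $\alpha^q$ and $\mathbf 1_{\mathcal A^{q+1}}$ along the good paths of batch $(r,q)$.

– To evaluate $\mathbf 1_{\mathcal A^{r+1}}$ at a node, we need $\widehat\varphi^q$ there for each $q\le r$. This requires $g^q$, $\alpha^q$ and $\mathbf 1_{\mathcal A^q}$ along the good paths of batch $(q,q)$.

So every needed node belongs to the set $\mathcal R_p$ of some sequence of flows $\omega_1,\dots,\omega_p$, taken from distinct batches $(r_1,q_1),\dots,(r_p,q_p)$ with
$$R\ge r_1\ge q_1\ge r_2\ge q_2\ge\cdots$$
Let $\Gamma$ be the set of points $(k,X_k)$ of the nodes of all these sets. It does not depend on $h$, and $\widehat V$ uses $h$ only on $\Gamma$.

*Step 4: the size.* Along such a sequence $r_i+q_i$ decreases strictly, so $p\le2R$. There are at most $(CR^2)^{2R}$ sequences of batches. Since $\sum_i(r_i-q_i)\le R$, the tolerances $\theta_i:=\theta_{r_i,q_i}$ satisfy
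$$\prod_i\theta_i^{-1}\le\theta_*^{-2R}(4/3)^R.$$
A sequence of batches yields at most $\prod_i2L\theta_i^{-2}$ sequences of flows. Applying Proposition 2 to each of them, we obtain
$$\mathbb E|\Gamma|\le(n+1)\,(4/3)^{4R}\Big(CR^2LBJ^8(J+R)\,\theta_*^{-4}\Big)^{2R}\le n(B+J+R)^{CR}.$$
Since $R\le C\log(1/\varepsilon)$, this is (10). $\diamond$

**Remarks:** • Once the paths and their goodness are stored, treating a new obstacle takes $O(n)$ arithmetic operations per pair (flow, launching node). Step 4 also bounds the mean number of these pairs. So the mean on-line cost satisfies (10) with an extra factor $n$.

• The off-line phase, as described, uses the exact transitions $P_{k,m}$ on the whole state space. Its cost is not controlled by (10).

## 4 A lower bound: coin tossing

Let $X_k\in\{0,1\}^k$ be the word formed by the first $k$ tosses of a fair coin.

**Theorem 2** *Let $K,r\ge1$ be integers and $n=2Kr$. For this chain, every obstacle-free method with error at most $4^{-r-1}$ on the $[0,1]$-valued obstacles with $h_0=0$ has size at least $K^r/2$.*

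*Consequently, if $\varepsilon$ is small enough and $B\ge\log^2(1/\varepsilon)$, there is a chain with $n\le B$ and at most $e^B$ states per date for which error $\varepsilon$ requires size $B^{c\log(1/\varepsilon)}$.*

**Proof:** *Step 1: two random obstacles.* For $i=1,\dots,r$, draw $t_i$ uniformly among the $K$ even integers of $[2K(i-1),2Ki)$. Draw also a fair bit $s_w$ for every word $w$. All these draws are independent, and independent of the method.

Fix $\beta\in\{0,1\}$ and give the label $\beta$ to all the words of length $t_1$. If $w$ has length $t_i$ and $a,b\in\{0,1\}$, give $wab$ the label
$$s_w\oplus a\quad\text{if $w$ has label }1,\qquad s_w\oplus b\quad\text{if $w$ has label }0,$$
where $\oplus$ is addition modulo $2$. This label is passed on to all extensions of $wab$ of length $t_{i+1}$, where $t_{r+1}:=n$.

Put $v_{r+1}(0):=0$, $v_{r+1}(1):=1$ and, going backwards,
$$z_i:=\frac{v_{i+1}(0)+v_{i+1}(1)}2,\qquad v_i(0):=z_i,\qquad v_i(1):=\frac{z_i+v_{i+1}(1)}2.$$
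Let $h_n$ be the label, let $h_{t_i+1}\equiv z_i$, and let $h$ vanish at the other dates.

By backward induction, the Snell envelope at a word of length $t_i$ is $v_i$ evaluated at its label. Indeed, under label $1$ the next label is known at date $t_i+1$, whereas under label $0$ it is still a fair bit. Thus $V(h)=v_1(\beta)$, and $v_1(1)-v_1(0)=4^{-r}$.

*Step 2: when the grid carries no information.* Fix the randomness of the method and the dates $t_i$. Let $I_{r+1}$ be the set of words of length $n$ in $\Gamma$. Let $I_i$ be the set of words $w$ of length $t_i$ such that at least two of the four words $wab$ are prefixes of elements of $I_{i+1}$.

We claim that, if $w$ has length $t_i$ and $w\notin I_i$, then the law of the observed terminal labels below $w$ does not depend on the label of $w$. This is trivial for $i=r+1$.

For $i\le r$, the observations below the four words $wab$ are independent given their labels. By induction, at most one of these four laws depends on the corresponding label. That label is a fair bit, whatever the label of $w$ is. The claim follows.

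In particular, if $I_1=\emptyset$, the law of $\widehat V$ does not depend on $\beta$.

*Step 3: counting.* Given $t_{i+1},\dots,t_r$, the binary tree of prefixes of $I_{i+1}$ has at most $|I_{i+1}|$ branching vertices. If $w\in I_i$, one of $w,w0,w1$ is such a vertex. These triples are disjoint as $w$ and the even date $t_i$ vary. Averaging over $t_i$ gives $\mathbb E|I_i|\le\mathbb E|I_{i+1}|/K$. Hence
$$\mathbb P(I_1\ne\emptyset)\le K^{-r}\,\mathbb E|\Gamma|.$$
The sum of the mean errors for $\beta=0$ and $\beta=1$ is therefore at least $4^{-r}(1-K^{-r}\mathbb E|\Gamma|)$. By assumption it is at most $4^{-r}/2$. So $\mathbb E|\Gamma|\ge K^r/2$.

For the last assertion, take $r:=\lfloor\log_4(1/\varepsilon)\rfloor-1$ and $K:=\lfloor B/(2r)\rfloor$. Then $K\ge B^{1/3}$ for small $\varepsilon$. $\diamond$

## 5 Applications to diffusions and American option pricing

### 5.1 The dependence on the dimension

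**Theorem 3** *Consider obstacles satisfying $(H_h)$. There are absolute constants $c,C,\varepsilon_0>0$ with the following properties.*

(a) *For every $d\ge1$, every $\varepsilon\in(0,1/2]$ and every diffusion in $\mathbb R^d$ satisfying $(H_{b,\sigma})$, some obstacle-free method has error at most $\varepsilon$ and size at most*
$$\varepsilon^{-C\log(d+\log(1/\varepsilon))}.$$

(b) *If $\varepsilon\le\varepsilon_0$ and $\log^2(1/\varepsilon)\le d\le1/\varepsilon$, there is a diffusion in $\mathbb R^d$ satisfying $(H_{b,\sigma})$ for which every obstacle-free method with error at most $\varepsilon$ has size at least $\varepsilon^{-c\log d}$.*

*In the range of* (b), *the minimal size in the worst case over the class is thus $\varepsilon^{-\Theta(\log d)}$.*

**Proof of (a):** We apply Theorem 1 to a quantization tree. Let $\overline X$ be the Euler scheme with step $1/n$. The standard estimates are
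$$\mathbb E\sup_t|X_t|^4+\mathbb E\max_k|\overline X_k|^4\le C,\qquad\mathbb E\max_k|X_{k/n}-\overline X_k|^2\le\frac Cn,$$
$$\mathbb E\sup_{(k-1)/n\le t\le k/n}|X_t-X_{k/n}|^4\le\frac C{n^2}.$$
They follow from Gronwall's lemma and the Burkholder–Davis–Gundy inequality for vector martingales, so their constants do not depend on the dimension.

Truncating $h$ at $\pm M$ preserves its Lipschitz constant and changes $V(h)$ by at most $C/M$. From now on $h$ is truncated. Let $\overline V$ be the value of the stopping problem for $h(k/n,\overline X_k)$. Rounding stopping times up to the next date gives $|V(h)-\overline V|\le Cn^{-1/4}$.

For $\rho\in(0,1)$, let $Q$ be a maximal $\rho$-separated subset of the ball of radius $1/\rho$, with $0\in Q$. Then $|Q|\le(3/\rho^2)^d$. A closest-neighbour projection onto $Q$ moves any $x$ by at most $\rho(1+|x|^2)$. So the projection $\widehat X_k$ of $\overline X_k$ satisfies $\|\overline X_k-\widehat X_k\|_2\le C\rho$.

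The quantization tree is the Markov chain started at $0$ with transitions $\mathbb P(\widehat X_{k+1}=y\mid\widehat X_k=x)$. It does not depend on $h$. Let $V^Q$ be its optimal stopping value. Bally and Pagès prove ([2], Theorem 1 with Propositions 1(a) and 4, for $f\equiv0$ and $p=2$) that, for a $1$-Lipschitz obstacle,
$$|\overline V-V^Q|\le(1+K_E^n)\sum_{k=0}^n\|\overline X_k-\widehat X_k\|_2,\qquad K_E=\sqrt{1+3/n+1/n^2}.$$
Since $K_E^n\le e^2$, this error is at most $Cn\rho$.

Choose $M$, $n$ and $\rho$ of orders $\varepsilon^{-1}$, $\varepsilon^{-4}$ and $\varepsilon^5$, so that each of the three errors is at most $\varepsilon/4$. Apply Theorem 1 to the tree and to $(h+M)/(2M)$, with accuracy $\varepsilon/(8M)$. With $\ell=\log(1/\varepsilon)$, we have $B\le Cd\ell$ and $\log n\le C\ell$. The size is at most
$$n(Cd\ell)^{C\ell}\le\varepsilon^{-C\log(d+\ell)}.\qquad\diamond$$

**Proof of (b):** We embed the chain of Section 4. Let $n=2Kr\le d-1$ and $\Delta:=1/(2n)$. For $1\le i\le n$, consider the intervals
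$$E_i:=\big((2i-2)\Delta,(2i-1)\Delta\big),\qquad O_i:=\big((2i-1)\Delta,2i\Delta\big).$$
Number the coordinates from $0$, and set
$$dX^0_t=dt,\qquad dX^i_t=\operatorname{dist}(X^0_t,E_i^c)\,dW^i_t\quad(1\le i\le n).$$
The other coordinates stay at zero. Since the $E_i$ are disjoint, $(H_{b,\sigma})$ holds. After $E_i$, the coordinate $X^i$ is frozen at a centred Gaussian value of variance $s^2=\Delta^3/12=1/(96n^3)$. The signs of these values are independent fair tosses.

Put $\kappa:=s\,4^{-r}/(8n)\le\Delta/2$. Given an obstacle $(h_k)$ for coin tossing, with $h_0=0$ and value $V^{\rm coin}$, define
$$h(t,x):=\sum_{k=1}^nh_k\big(\mathbf 1_{\{x^1>0\}},\dots,\mathbf 1_{\{x^k>0\}}\big)\,\min\big(\kappa,\ \operatorname{dist}(t,O_k^c),\ |x^1|,\dots,|x^k|\big).$$
Call *cell* the product of some $O_k$ with an open orthant in the coordinates $1,\dots,k$. The function $h$ is nonnegative and vanishes outside the cells. On each cell it is $1$-Lipschitz and bounded by the distance to the complement of the cell. So $(H_h)$ holds.

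For any stopping time $\tau$, the integer $k(\tau):=\lceil\tau/(2\Delta)\rceil$ is a stopping time of $(\mathcal F_{2k\Delta})_k$. The tosses form a Markov chain for this filtration, and $h(\tau,X_\tau)\le\kappa h_{k(\tau)}$. Hence $V(h)\le\kappa V^{\rm coin}$.

Conversely, follow an optimal rule for the tosses and stop at the midpoints of the intervals $O_k$. The reward is $\kappa h_k$, unless some frozen coordinate has modulus below $\kappa$. This exception has probability at most $n\kappa/s$. Thus
$$|V(h)/\kappa-V^{\rm coin}|\le4^{-r}/8.$$

Each value $h(t,x)$ can be computed from one value of the discrete obstacle, at a word determined by $(t,x)$. A method with error $\varepsilon$ for the diffusion therefore gives a method for coin tossing, of no larger size, with error $\varepsilon/\kappa+4^{-r}/8$. This is at most $4^{-r-1}$ as soon as
$$640\cdot16^r\,n^{5/2}\le1/\varepsilon.\tag{11}$$

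Take $r:=\lfloor\ell/10\rfloor$ and $K:=\lfloor d^{1/5}\rfloor$. Since $\ell^2\le d\le e^\ell$, we have $n\le d^{7/10}/5\le d-1$, and the left-hand side of (11) is at most $640\,\ell^{5/2}e^{0.78\ell}$. So (11) holds for small $\varepsilon$. Theorem 2 then gives a size of at least $K^r/2\ge\varepsilon^{-c\log d}$. $\diamond$

### 5.2 Concluding remarks

• The grid has to be random. Take $X=W/\sqrt d$ and a deterministic grid of $N$ points. Let $h$ be the distance to the set formed by $0$ and the spatial projection of the grid. This obstacle cannot be distinguished from $0$. A volume bound gives $\mathbb P(h(X_1)\le\rho)\le(N+1)(\sqrt e\,\rho)^d$, so $V(h)\ge cN^{-1/d}$.

• A single deterministic grid can nevertheless serve any prescribed family of $H$ contracts. Take the median of $O(\log(2H))$ independent copies of the method. A union bound shows that some realization prices all these contracts within $4\varepsilon$, and its size is larger only by a factor $O(\log(2H))$.

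• Three questions are left open. The first is whether the term $\log(1/\varepsilon)$ can be removed from the exponent in Theorem 3(a). Because of it, the quantization bound remains better for fixed $d$ when $\varepsilon$ is doubly exponentially small in $d$. The second is whether the lower bound holds for Brownian motion itself, since the diffusion used in (b) is degenerate. The third is whether the grid can be constructed at a cost comparable to its size.

## References

[1] Angel O., Spinka Y. (2019) Pairwise optimal coupling of multiple random variables, arXiv:1903.00632.

[2] Bally V., Pagès G. (2003) A quantization algorithm for solving multi-dimensional discrete-time optimal stopping problems, *Bernoulli*, **9**, 1003-1049.

[3] Bally V., Pagès G., Printems J. (2003) First order schemes in the numerical quantization method, *Mathematical Finance*, **13**, 1-16.

[4] Belomestny D., Kaledin M., Schoenmakers J. (2020) Semitractability of optimal stopping problems via a weighted stochastic mesh algorithm, *Mathematical Finance*, **30**, 1591-1616.

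[5] Broadie M., Glasserman P. (1997) Pricing American-style securities using simulation, *Journal of Economic Dynamics and Control*, **21**, 1323-1352.

[6] Broadie M., Glasserman P. (2004) A stochastic mesh method for pricing high-dimensional American options, *Journal of Computational Finance*, **7**, 35-72.

[7] Chen N., Glasserman P. (2007) Additive and multiplicative duals for American option pricing, *Finance and Stochastics*, **11**, 153-179.

[8] Chen Y., Goldberg D.A. (2018) Beating the curse of dimensionality in options pricing and optimal stopping, arXiv:1807.02227.

[9] E W., Hutzenthaler M., Jentzen A., Kruse T. (2019) On multilevel Picard numerical approximations for high-dimensional nonlinear parabolic partial differential equations and high-dimensional nonlinear backward stochastic differential equations, *Journal of Scientific Computing*, **79**, 1534-1571.

[10] Fenwick P.M. (1994) A new data structure for cumulative frequency tables, *Software: Practice and Experience*, **24**, 327-336.

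[11] Haugh M.B., Kogan L. (2004) Pricing American options: a duality approach, *Operations Research*, **52**, 258-270.

[12] Hill T.P., Kertz R.P. (1983) Stop rule inequalities for uniformly bounded sequences of random variables, *Transactions of the American Mathematical Society*, **278**, 197-207.

[13] Kleinberg J., Tardos É. (2002) Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields, *Journal of the ACM*, **49**, 616-639.

[14] Pagès G., Sagna A. (2018) Improved error bounds for quantization based numerical schemes for BSDE and nonlinear filtering, *Stochastic Processes and their Applications*, **128**, 847-883.

[15] Rogers L.C.G. (2002) Monte Carlo valuation of American options, *Mathematical Finance*, **12**, 271-286.

[16] Rust J. (1997) Using randomization to break the curse of dimensionality, *Econometrica*, **65**, 487-516.
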